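# Sharp Step-Size Thresholds for Adaptive Exact Penalties in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the adaptive exact penalty algorithm of Zhou, Zeng, and Hong, each agent obtains its penalty gain by integrating its constraint violation. The gains stay bounded in continuous time, but under explicit Euler sampling, chattering can drive them to infinity. We determine which nonincreasing, nonsummable step sizes $h_k$ preserve semiglobal convergence to the solution set, for convex problems on a connected undirected graph with a bounded solution set and a constraint qualification. The answer depends on the geometry of the local sets. For a class containing smooth bodies and boxes, convergence holds for all problems if and only if $h_k=o(k^{-1/4})$. For sets with nonempty interior, the condition is $h_k=o(k^{-1/3})$. For arbitrary closed convex sets, it is $h_k\exp(\frac12\sum_{j<k}h_j^2)\to0$, so that $\gamma/\sqrt{k+1}$ is admissible exactly when $\gamma<1$. We also find the worst-case lifetime of a fixed-step implementation in each class.**

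***Index Terms*—Adaptive gain, chattering, distributed optimization, exact penalty method, step size.**

## I. Introduction

Local set constraints in multiagent optimization are commonly enforced by projection [2], [3]. Exact penalties offer another way to treat constraints, but their gains are usually computed from global data such as Lipschitz constants (see, e.g., [4]). Zhou *et al.* [1] removed this requirement with the adaptive law $\dot c_i=d(x_i,\Omega_i)$ and proved convergence of the resulting differential inclusion. Their simulations use a fixed sampling time, while their analysis concerns continuous time only.

Sampling changes this design qualitatively. A sampled trajectory chatters across the boundary of $\Omega_i$. Each violation permanently raises the gain, and a larger gain causes larger chattering. It is therefore natural to ask *how fast the step size must decrease for the algorithm to survive its own adaptation.*

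The mechanism is known in adaptive control. Plestan *et al.* [5] discussed the persistent growth of monotone sliding-mode gains in sampled implementations. Ilchmann and Townley [6] handled sampled high-gain adaptation by shortening the sampling period as the gain grows. In optimization, other rules for increasing an exact penalty parameter were studied in [7] and [8].

General discretization results do not answer the question, because they assume bounded iterates [9], bounded subgradients [10], or square-summable displacements [11]. All three can fail here, even in convergent runs. The closest result known to us is that of Zhu and Martínez [12], who analyzed a different distributed method with monotone, possibly unbounded multipliers. They require in particular $\sum_k h_{k+1}^2(\sum_{j\le k}h_j)^2<\infty$, which for $h_k=(k+1)^{-a}$ means $a>3/4$.

This paper gives necessary and sufficient conditions for the explicit Euler form of the algorithm in [1]. Under Assumptions 3.1 and 3.2, and for nonincreasing nonsummable steps, the results are as follows.

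| Local sets | Exact step-size condition | Lifetime with fixed step $h$ |
|---|---|---|
| Blunt (e.g., smooth bodies, boxes) | $kh_k^4\to0$ | order $h^{-4}$ |
| With nonempty interior | $kh_k^3\to0$ | order $h^{-3}$ |
| Arbitrary closed convex | $h_k\exp(\frac12\sum_{j<k}h_j^2)\to0$ | $(2+o(1))h^{-2}\log(1/h)$ |

Convergence is semiglobal (Definition 3.1), each row is a worst case over its class, and lifetime is the number of iterations before accuracy is lost. Each row admits steps that are not square summable.

Heuristically, a penalty step has length $hc$. If the set has interior, such steps occur about once in $c$ iterations. The violation is then of order $h$ for a blunt set, and of order $hc$ at an acute corner. If the set has no interior, every iteration may incur a violation of about $hc/2$. The gain thus grows by about $h^2/c$, $h^2$, or $h^2c/2$ per iteration.

Section II collects preliminaries, and Section III states the problem and the sampled algorithm. Section IV contains the main results, and Section V concludes. Two longer proofs are in the Appendices.

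*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B(o,r)$ is a closed ball. For a nonempty closed convex set $\Omega$, the distance, projection, and normal cone are $d(\cdot,\Omega)$, $P_\Omega$, and $N_\Omega$. We put $\nu_\Omega(y)=(y-P_\Omega y)/d(y,\Omega)$ for $y\notin\Omega$, and $\nu_\Omega(y)=0$ for $y\in\Omega$. Also, $a_+=\max\{a,0\}$.

## II. Preliminaries

Let $L$ be the Laplacian of a connected undirected graph with $N$ nodes, and let $\mathcal L=L\otimes I_n$. Then $\mathcal L$ is positive semidefinite, its kernel is the consensus subspace, and its range is $\{v:\sum_iv_i=0\}$.

The subdifferential of $d(\cdot,\Omega)$ at $y$ is $N_\Omega(y)\cap\mathbb B(0,1)$ if $y\in\Omega$, and $\{\nu_\Omega(y)\}$ otherwise [1, Lemma 2.1]. An upper semicontinuous, locally bounded differential inclusion with nonempty compact convex values has local Carathéodory solutions [13].

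*Definition 2.1:* A nonempty closed convex set $\Omega$ is *blunt* if, for each bounded $Q\subset\Omega$, there is $\rho>0$ such that $y-\rho\nu\in\Omega$ for all $y\in Q$ and all unit vectors $\nu\in N_\Omega(y)$.

Half-spaces, full-dimensional boxes, convex bodies with $C^1$ boundary, and self-dual cones are blunt. An acute wedge is not. A blunt set cannot lie in a hyperplane, so it has nonempty interior.

The next lemma is a form of the inner-ball estimate used for reflected processes [14].

*Lemma 2.1:* Let $V$ be the subspace parallel to the affine hull of $\Omega$, and let $\Pi$ be the orthogonal projector onto $V$. Suppose $o+(V\cap\mathbb B(0,r))\subset\Omega$. If $a=s\Pi\nu_\Omega(y)$ with $0\le s\le r$, then
$$\|\Pi(y-o)-a\|^2\le\|\Pi(y-o)\|^2-r\|a\|.$$

*Proof:* Assume $a\ne0$. Since $a\in N_\Omega(P_\Omega y)$ and $o+ra/\|a\|\in\Omega$, we have $\langle a,P_\Omega y-o\rangle\ge r\|a\|$. Also $\langle a,y-P_\Omega y\rangle\ge0$. Hence $\langle a,\Pi(y-o)\rangle\ge r\|a\|$. Expand the square and use $\|a\|\le r$. ■

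## III. Problem Formulation and Algorithm

### A. Problem Formulation

The agents solve
$$\min\ \sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad x_i\in\Omega_i\subset\mathbb R^n,\quad x_1=\dots=x_N.\tag{1}$$
Let $X^*$ be the solution set, and write $d_i=d(\cdot,\Omega_i)$ and $\nu_i=\nu_{\Omega_i}$.

*Assumption 3.1:* The graph is fixed, undirected, and connected.

*Assumption 3.2:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\Omega_i$ is closed and convex, and $X^*$ is nonempty and bounded. At every $x\in X^*$, the relations $v_i\in N_{\Omega_i}(x_i)$ and $\sum_iv_i=0$ imply $v_1=\dots=v_N=0$.

The last condition holds if some point of $\Omega_1$ is interior to all the other sets. Thus cases (b) and (c) of [1, Assumption 3.2] are covered. Case (a) there, which asks only for solvability and Lipschitz convex objectives, does not ensure that the algorithm has an equilibrium. For example, take two externally tangent discs and a linear objective that varies along their common tangent.

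We consider three classes $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3$ of problems on the given graph, with $n$ arbitrary. The class $\mathcal C_3$ contains all problems satisfying Assumption 3.2. In $\mathcal C_2$, every $\Omega_i$ also has nonempty interior. In $\mathcal C_1$, every $\Omega_i$ is blunt.

### B. Distributed Algorithm

Put $U_i(x,\lambda)=\partial f_i(x_i)+(\mathcal Lx)_i+(\mathcal L\lambda)_i$. The algorithm of [1] is
$$\dot x_i\in-U_i(x,\lambda)-c_i\partial d_i(x_i),\qquad\dot\lambda=\mathcal Lx,\qquad\dot c_i=d_i(x_i).\tag{2}$$
We study its explicit Euler form
$$\begin{aligned}x_i^{k+1}&=x_i^k-h_k\big(u_i^k+c_i^k\nu_i(x_i^k)\big),\qquad u_i^k\in U_i(x^k,\lambda^k),\\ \lambda^{k+1}&=\lambda^k+h_k\mathcal Lx^k,\\ c_i^{k+1}&=c_i^k+h_kd_i(x_i^k).\end{aligned}\tag{3}$$
A *run* is any sequence satisfying (3). The component of $\lambda$ in $\ker\mathcal L$ is constant and has no effect. We therefore take the state $\eta=(x,\lambda,c)$ in $\mathbb R^{nN}\times\operatorname{range}\mathcal L\times\mathbb R^N_{\ge0}$. Set
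$$t_k=\sum_{j<k}h_j,\qquad S_k=\sum_{j<k}h_j^2,\qquad\Delta_k=h_k(1+\|c^k\|_\infty).$$

*Definition 3.1:* A positive nonincreasing sequence $(h_k)$ with $t_k\to\infty$ is *admissible* for $\mathcal C_p$ if the following holds. For each problem in $\mathcal C_p$ and each bounded set of initial states, there is $m_0$ such that, for all $m\ge m_0$, every run from that set with steps $(h_{m+k})_{k\ge0}$ satisfies $d(x^k,X^*)\to0$.

Let $E$ be the closed set of equilibria of (2), and put $e(\eta)=d(\eta,E)$. A state lies in $E$ exactly when $\mathcal Lx=0$ and, for each $i$,
$$x_i\in\Omega_i,\qquad-u_i\in N_{\Omega_i}(x_i),\qquad\|u_i\|\le c_i\quad\text{for some }u_i\in U_i(x,\lambda).\tag{4}$$
For two states, let $u_i\in U_i(x,\lambda)$, $u_i'\in U_i(x',\lambda')$, $\omega_i\in\partial d_i(x_i)$, and $\omega_i'\in\partial d_i(x_i')$. Convexity gives
$$\langle x-x',u'-u\rangle+\langle\lambda-\lambda',\mathcal L(x-x')\rangle\le-\langle x-x',\mathcal L(x-x')\rangle,\tag{5}$$
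$$\langle x_i-x_i',c_i'\omega_i'-c_i\omega_i\rangle+(c_i-c_i')\big(d_i(x_i)-d_i(x_i')\big)\le0.\tag{6}$$

The convergence assertion below is essentially [1, Th. 4.2]. We include a proof because our assumptions differ.

*Lemma 3.1:* The set $E$ is nonempty, its $x$-components lie in $X^*$, and its $(x,\lambda)$-components are bounded. System (2) defines a nonexpansive semiflow $\Phi_t$. Moreover, $e(\Phi_t\eta)$ decreases to zero, uniformly for $\eta$ in compact sets.

*Proof:* Summing the vectors $u_i$ in (4) shows that $x\in X^*$. Conversely, let $x\in X^*$. By Assumption 3.2, the normal cone of $\bigcap_i\Omega_i$ at $x_1$ is the sum of the individual normal cones [15, Th. 6.42]. Hence $\sum_i(g_i+v_i)=0$ for some $g_i\in\partial f_i(x_i)$ and $v_i\in N_{\Omega_i}(x_i)$. Solving $\mathcal L\lambda=-g-v$ and taking $c_i\ge\|v_i\|$ gives an equilibrium.

If $\lambda$ were unbounded on $E$, the vectors $v=-g-\mathcal L\lambda$ would be unbounded, while $g$ stays bounded. A limit of $v/\|v\|$ would contradict Assumption 3.2.

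By (5) and (6), the distance between two solutions is nonincreasing. Solutions are therefore unique, bounded, and global, and $e$ is nonincreasing along them.

On the $\omega$-limit set of a solution, both $c$ and the distance to a fixed equilibrium are constant. Along a solution in that set, (2), (5), and (6) then give $d_i(x_i)=0$ and $\mathcal Lx=0$. Thus $\lambda$ is constant, and $x$ is a bounded subgradient trajectory of a fixed convex function $\phi$. The inequality $\frac{d}{dt}\frac12\|x-z\|^2\le\phi(z)-\phi(x)$, valid for every $z$, shows that some cluster point of $x$ minimizes $\phi$. So the $\omega$-limit set meets $E$, and $e\to0$. Uniformity follows from Dini's theorem. ■

In particular, $d(x,X^*)\le e(\eta)$.

## IV. Main Results

We first show that small values of $\Delta_k$ suffice for convergence, however large the gains become. We then bound the gains and show that the resulting conditions are necessary.

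Fix a problem in $\mathcal C_3$ and $R\ge1$, and define
$$\mathcal X_R=\{\eta:e(\eta)\le R,\ \|c\|_\infty\le R\},\qquad\mathcal D=\{\eta:e(\eta)\le R+2\}.$$
Every bounded set of states lies in some $\mathcal X_R$. By Lemma 3.1, there is $B\ge R$ that bounds $\|x\|$, $\|\lambda\|$, $\|\mathcal Lx\|$, $d_i(x_i)$, and the norms of all elements of $U_i(x,\lambda)$ on $\mathcal D$.

When discussing a single agent, we abbreviate $c_j=c_i^j$ and $d_j=d_i(x_i^j)$. We call step $j$ a *kick* if $d_j>0$, and let $\chi_j\in\{0,1\}$ indicate a kick. Comparing $x_i^{j+1}$ with $P_{\Omega_i}x_i^j$ gives
$$d_{j+1}\le|d_j-h_jc_j|\chi_j+h_jB\qquad\text{if }\eta^j\in\mathcal D.\tag{7}$$

*Lemma 4.1:* For each $\varepsilon\in(0,1]$ there are $T\ge1$ and $\delta_0\in(0,1]$ such that every run from $\mathcal X_R$ has the following properties.

i) If $\Delta_j\le\delta_0$ for all $j<l$, then $e(\eta^l)\le R+1$. If also $t_l\ge T$, then $e(\eta^l)\le\varepsilon$.

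ii) If $\Delta_j\le\delta_0$ for all $j$, $\Delta_j\to0$, and $t_j\to\infty$, then $e(\eta^j)\to0$.

The proof is in Appendix A. Next, define
$$\Psi_1(s)=\sqrt{1+s},\qquad\Psi_2(s)=1+s,\qquad\Psi_3(s)=\exp(s/2).$$

*Lemma 4.2:* For a problem in $\mathcal C_p$, there are $K>0$ and $\delta_1\in(0,1]$ with the following property. Suppose a run from $\mathcal X_R$ has nonincreasing steps, $\eta^j\in\mathcal D$ for $j\le l$, and $\Delta_j\le\delta_1$ for $j<l$. Then $\|c^l\|_\infty\le K\Psi_p(S_l)$.

*Proof:* Fix an agent $i$. Constants $C$ depend only on the problem and $R$.

i) *Case $p=3$.* Squaring (7) gives
$$d_{j+1}^2\le d_j^2-2h_jd_j(c_j-B)+h_j^2(c_j\chi_j+B)^2.$$
Put $H_j=\sqrt{(c_j-B)^2+d_j^2+B^2}$. Since $c_{j+1}=c_j+h_jd_j$, the first-order terms in $H_{j+1}^2-H_j^2$ cancel. Therefore
$$H_{j+1}-H_j\le h_j^2\,\frac{(c_j\chi_j+B)^2+d_j^2}{2H_j}.\tag{8}$$
The numerator is at most $(H_j+2B)^2$, and $H_j\ge B$. Hence
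$$H_{j+1}+8B\le(1+h_j^2/2)(H_j+8B).$$
Since $c_l\le H_l+B$, the claim follows.

ii) *Case $p=2$.* Choose $\mathbb B(o,r)\subset\Omega_i$ and $\delta_1\le r$. By Lemma 2.1, $W_j=\|x_i^j-o\|^2$ satisfies
$$W_{j+1}\le W_j-rh_jc_j\chi_j+Ch_j.$$
Multiply by $h_{j-1}$, with $h_{-1}=h_0$, and sum. Monotonicity of the steps gives
$$\sum_{j<l}h_{j-1}h_jc_j\chi_j\le C(1+S_l).\tag{9}$$
Since $c_j\chi_j+B\le3H_j$ and $d_j\le B\le H_j$, the right side of (8) is at most $2h_j^2(c_j\chi_j+B)$. Thus (9) yields $H_l\le C(1+S_l)$.

iii) *Case $p=1$.* Estimate (9) still holds. For small $\delta_1$, bluntness improves (7) to
$$d_{j+1}\le(d_j-h_jc_j)_++h_jB.$$
Let $j_0$ be the first index with $c_{j_0}\ge2B$. If there is none up to $l$, we are done. Otherwise $c_{j_0}\le3B$. For $j_0\le j<l$, put $a_j=h_jc_jd_j$, so that $c_{j+1}^2-c_j^2\le3a_j$.

Call $j$ *far* if $d_j\ge h_jc_j$. At a far index, $d_{j+1}\le d_j-h_jc_j/2$, and hence $a_j\le2(d_j^2-d_{j+1}^2)$. At any other index, $d_{j+1}\le Bh_j$. Telescoping gives
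$$\sum_{j\text{ far}}a_j\le2B^2(1+S_l).$$
Now let $j>j_0$. If $j-1$ is far, then $d_j\le d_{j-1}$ and $c_j\le2c_{j-1}$, so $a_j\le2a_{j-1}$. Otherwise $a_j\le Bh_{j-1}h_jc_j\chi_j$. Together with $a_{j_0}\le B$ and (9), this gives $c_l^2\le C(1+S_l)$. ■

*Theorem 4.1:* Under Assumption 3.1, fix a problem in $\mathcal C_p$, $R\ge1$, and $\varepsilon\in(0,1]$. There are $\delta,T,K>0$ such that the following holds for every run from $\mathcal X_R$ with nonincreasing steps. If
$$h_j\Psi_p(S_j)\le\delta\qquad\text{for all }j<l,\tag{10}$$
then $\|c^l\|_\infty\le K\Psi_p(S_l)$. If also $t_l\ge T$, then $d(x^l,X^*)\le\varepsilon$.

If (10) holds for all $l$, $h_j\Psi_p(S_j)\to0$, and $t_j\to\infty$, then $d(x^j,X^*)\to0$.

*Proof:* Take $T,\delta_0,K,\delta_1$ from the two lemmas, and set $\delta=\min\{\delta_0,\delta_1\}/(1+K)$. Suppose inductively that the gain bound holds for $j<l$. Then
$$\Delta_j\le(1+K)h_j\Psi_p(S_j)\le\min\{\delta_0,\delta_1\},\qquad j<l.$$
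Lemma 4.1 gives $\eta^j\in\mathcal D$ for $j\le l$, and Lemma 4.2 gives the gain bound at $l$. The other assertions follow from the displayed inequality and Lemma 4.1. ■

Necessity rests on three examples, each with $X^*=\{0\}$. In the first two, all agents have the same data and initial state, and $\lambda^0=0$. On any graph, they then follow the same single-agent run, which we write as $x^j=(y^j,z^j)\in\mathbb R^2$.

*Example 4.1 (class $\mathcal C_1$):* Let $\Omega=\{y\le0\}$ and $f=\max\{\alpha,\beta\}$, where
$$\alpha=-\langle v_1,x\rangle,\quad\beta=-\langle v_2,x\rangle,\quad v_1=(1,1),\quad v_2=(\sqrt2,-\sqrt2).$$
Select the subgradient $-v_1$ if $\alpha\ge\beta$, and $-v_2$ otherwise.

*Example 4.2 (class $\mathcal C_2$):* Let $\Omega=\{y+2|z|\le0\}$ and $f=-y+3|z|$. Select $(-1,3)$ if $z\ge0$, and $(-1,-3)$ otherwise.

*Example 4.3 (class $\mathcal C_3$):* Let $n=1$, $f_i=0$, $\Omega_1=\{0\}$, and $\Omega_i=\mathbb R$ for $i\ge2$.

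*Lemma 4.3:* Put $q=4$ for Example 4.1 and $q=3$ for Example 4.2. For each $\kappa>0$ there are $\sigma,h_*>0$ with the following property. If the steps are nonincreasing, $c_0\ge100$, and
$$h_{4k}\le h_*,\qquad h_k\le2h_{4k},\qquad kh_{4k}^q\ge\kappa,\tag{11}$$
then $\max_{k\le j\le4k}\|x^j\|>\sigma$.

The proof is in Appendix B. We can now state the main result.

*Theorem 4.2:* Under Assumption 3.1, a positive nonincreasing sequence $(h_k)$ with $\sum_kh_k=\infty$ is admissible

i) for $\mathcal C_1$ if and only if $kh_k^4\to0$;

ii) for $\mathcal C_2$ if and only if $kh_k^3\to0$;

iii) for $\mathcal C_3$ if and only if $h_k\exp(S_k/2)\to0$.

*Proof: Sufficiency:* The first condition gives $S_k=o(k^{1/2})$, and the second gives $S_k=o(k^{1/3})$. Thus $h_k\Psi_p(S_k)\to0$ in each case. Every sufficiently late tail of the sequence satisfies (10) for all $l$, and Theorem 4.1 applies.

*Necessity:* If $h_k\not\to0$, Example 4.1 does not converge, since $|z^{k+1}-z^k|\ge h_k$. So assume $h_k\to0$. Each of the three conditions is unchanged by discarding initial terms. We may therefore rename an arbitrarily late tail as $(h_k)$.

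For i) and ii), suppose $kh_k^q\not\to0$, and put $a_s=4^sh_{4^s}^q$. By monotonicity, there is $\kappa>0$ with $a_s\ge4\kappa$ for infinitely many $s$. If $h_{4^{s-1}}>2h_{4^s}$, then $a_{s-1}\ge2a_s$. If this happened for every $s>s_0$ with $a_s\ge4\kappa$, backward induction would give $a_{s_0}\ge2^{s-s_0}\kappa$ for arbitrarily large $s$, which is impossible. Hence (11) holds for infinitely many $k=4^{s-1}$, and Lemma 4.3 rules out convergence.

For iii), use Example 4.3. On each side of the hyperplane $x_1=0$, a step of (3) is a linear map, invertible for small $h_k$. The initial states whose runs meet this hyperplane thus lie in countably many proper subspaces. In a fixed ball of states with positive gains, choose one whose run never meets it. Suppose that $x^k\to0$.

We first show that $u_1^k\to0$. Choose $l$ with $1\le t_l-t_k\le2$. The variation of $\lambda$ between $k$ and $l$ tends to zero. For $i\ge2$, it follows that
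$$x_i^l-x_i^k=-(t_l-t_k)(L\lambda^k)_i+o(1).$$
So $(L\lambda^k)_i\to0$. The entries of $L\lambda^k$ sum to zero, so this also holds for $i=1$.

Now consider agent 1, and put $b=c_0/4$. For large $k$ we have $|u_1^k|\le b$, and hence
$$d_{k+1}^2\ge d_k^2-2h_kd_k(c_k+b)+h_k^2(c_k-b)^2.$$
Therefore $G_k=\sqrt{(c_k+b)^2+d_k^2}\ge5b$ satisfies
$$G_{k+1}^2\ge G_k^2+h_k^2(G_k-2b)^2\ge\Big(4b+\sqrt{1+h_k^2}\,(G_k-4b)\Big)^2.$$
The last inequality uses $\sqrt{1+h_k^2}-1\le h_k^2/2$. Thus $G_k^2$ is at least a positive constant times $P_k=\prod_{j<k}(1+h_j^2)$.

On the other hand, $h_kc_k\le|x_1^{k+1}-x_1^k|+h_kb\to0$. Consequently $P_{k+1}-P_k=h_k^2P_k\to0$, so $P_k=o(k)$. Since $h_j\le1$, we obtain $kh_k^2\le S_k\le2\log P_k=O(\log k)$, and hence $\sum_kh_k^4<\infty$. It follows that $\log P_k=S_k+O(1)$, and $h_k^2\exp(S_k)\to0$. ■

*Remark 4.1:* Let $h_k=\gamma(k+1)^{-a}$ with $\gamma>0$ and $0\le a\le1$. Admissibility for $\mathcal C_1$ means $a>1/4$, and for $\mathcal C_2$ it means $a>1/3$. For $\mathcal C_3$ it means $a>1/2$, or $a=1/2$ and $\gamma<1$.

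Convergence does not require bounded gains. In Example 4.3 with $N=1$, almost every initial state gives
$$c_k^2+d_k^2=(c_0^2+d_0^2)\prod_{j<k}(1+h_j^2).\tag{12}$$
For $a=1/2$ and $\gamma<1$, a late tail therefore gives $x^k\to0$, while the gain grows like $k^{\gamma^2/2}$.

*Corollary 4.1:* Let $h_k\equiv h$. For a problem in $\mathcal C_p$, a bounded set of initial states, and $\varepsilon>0$, there are $T,\delta>0$ such that, for all small $h$,
$$d(x^k,X^*)\le\varepsilon\quad\text{whenever}\quad\frac Th\le k\le\begin{cases}\delta h^{-4},&p=1,\\ \delta h^{-3},&p=2,\\ 2h^{-2}\log(\delta/h),&p=3.\end{cases}$$
For small $\varepsilon$, the orders of these upper limits cannot be improved over the respective classes, and neither can the factor 2.

*Proof:* The guarantee is Theorem 4.1 with $S_k=kh^2$, after decreasing $\delta$. By Lemma 4.3 with $\kappa=1$, the error in Examples 4.1 and 4.2 exceeds a fixed $\sigma$ somewhere in $[k,4k]$, for every $k\ge h^{-q}$.

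For $p=3$, use (12) with $c_0\ge1$ and $h\le1$. Once $k\ge2\log(1/h)/\log(1+h^2)$, we have $1\le h(c_k+d_k)\le2d_k+d_{k+1}$. ■

*Remark 4.2:* The thresholds are caused by overshoot. Following the implicit discretization of sliding modes [16], one can replace the first line of (3) by
$$y_i^k=x_i^k-h_ku_i^k,\qquad x_i^{k+1}=y_i^k-\min\{h_kc_i^k,d_i(y_i^k)\}\,\nu_i(y_i^k).$$
Then $d_{j+1}\le(d_j+h_jB-h_jc_j)_+$ on $\mathcal D$. Step 1 of Appendix A now gives $d_j=0$ whenever $c_j\ge\bar c=(B+1)^2$, so the gains never exceed $\bar c+B$. Steps 2 and 3 apply with this bound in $\mathcal K$, with $I=\emptyset$, and with (6) evaluated at $x_i^{j+1}=x_i^j+O(h_j)$. This variant therefore converges semiglobally on $\mathcal C_3$ whenever $h_k\to0$ and $t_k\to\infty$.

## V. Conclusion

We characterized the nonincreasing, nonsummable step sizes for which the explicitly sampled adaptive exact penalty algorithm converges semiglobally on three classes of convex problems. The critical exponents are $1/4$, $1/3$, and $1/2$, and the last has a critical constant. The conditions are worst-case statements, so a particular problem may tolerate larger steps. Convergence to a single point of a nonsingleton solution set is not addressed here.

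## Appendix A: Proof of Lemma 4.1

Put $\bar c=(B+1)^2$ and $\mathcal K=\{\eta\in\mathcal D:\|c\|_\infty\le\bar c\}$. The set $\mathcal K$ is compact. By (4), an equilibrium remains one when any gain is replaced by a number at least $B$. Consequently,
$$e(\eta)\text{ is unchanged when a gain }c_i\ge B\text{ is replaced by any }c_i'\ge B.\tag{13}$$
All steps considered below are at most 1.

*Step 1: A large gain implies a small violation.* Call a state *$\delta$-regular* if $d_i(x_i)\le2\delta$ whenever $c_i\ge\bar c$. Suppose $\eta^j\in\mathcal D$ for $j<k$, and $\Delta_j\le\delta$ for those $j<k$ with $t_j\ge t_k-B-1$. We claim that $\eta^k$ is $\delta$-regular.

If $c_j\ge B+1$ and $\Delta_j\le\delta$, then (7) gives
$$d_{j+1}\le\max\{d_j-h_j,\,2\delta\}.\tag{14}$$
Suppose $c_k\ge\bar c$. The gain starts at most at $B$ and grows at rate at most $B$, so $t_k>B+1$. Choose $j_0$ with $B\le t_k-t_{j_0}\le B+1$. Then $c_{j_0}\ge B+1$ and $d_{j_0}\le B$. Iterating (14) proves the claim.

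*Step 2: Comparison with the flow.* Fix $T\ge1$. Suppose that $0\le t_l-t_k\le T+1$, that $\eta^k$ is $\delta$-regular with $e(\eta^k)\le R+1$, and that $\eta^j\in\mathcal D$ and $\Delta_j\le\delta$ for $k\le j<l$.

Let $I=\{i:c_i^k\ge\bar c\}$. Form $\zeta$ from $\eta^k$ by replacing $(x_i^k,c_i^k)$ with $(P_{\Omega_i}x_i^k,\bar c)$ for $i\in I$. By (13), $\zeta\in\mathcal K$ for small $\delta$. We show that
$$e(\eta^l)\le e(\Phi_{t_l-t_k}\zeta)+O(\sqrt\delta),\tag{15}$$
where implied constants depend only on the problem, $R$, and $T$.

Write $\Phi_{t-t_k}\zeta=(\xi,\mu,b)(t)$. This solution stays in $\mathcal D$. Almost everywhere,
$$\dot\xi_i=-w_i-b_i\omega_i,\qquad w_i\in U_i(\xi,\mu),\quad\omega_i\in\partial d_i(\xi_i).$$
For $i\in I$, the function $d_i(\xi_i(t))$ starts at zero. Almost everywhere that it is positive, its derivative is at most $B-b_i<0$. Hence $\xi_i\in\Omega_i$, $b_i\equiv\bar c$, and $\omega_i\in N_{\Omega_i}(\xi_i)$. All $b_i$, and all $c_i^j$ with $i\notin I$, are $O(1)$ on the window. The flow therefore has speed $O(1)$.

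For $i\in I$, let $V_i$ and $\Pi_i$ be as in Lemma 2.1. Fix $o_i$ and $r>0$ with $o_i+(V_i\cap\mathbb B(0,r))\subset\Omega_i$. For $\theta=\delta/r\le1$, put
$$\xi_i^\circ=(1-\theta)\xi_i+\theta o_i,\qquad z_i^j=\Pi_i\big(x_i^j-\xi_i^\circ(t_j)\big),\qquad a_i^j=h_jc_i^j\Pi_i\nu_i(x_i^j).$$
By convexity, $\xi_i^\circ+(V_i\cap\mathbb B(0,\delta))\subset\Omega_i$. Lemma 2.1 then gives $\|z_i^j-a_i^j\|\le\|z_i^j\|$. Moreover,
$$z_i^{j+1}=z_i^j-a_i^j-\int_{t_j}^{t_{j+1}}\big(\Pi_iu_i^j+(1-\theta)\dot\xi_i\big)\,dt.$$
By (14), $d_i(x_i^j)\le2\delta$ for $k\le j\le l$. Thus, for $t\in[t_j,t_{j+1}]$,
$$z_i^j-a_i^j=P_{\Omega_i}x_i^j-\xi_i(t)+O(\delta).$$
The vector $P_{\Omega_i}x_i^j-\xi_i(t)$ lies in $V_i$ and has nonpositive inner product with $\omega_i$. It follows that
$$\|z_i^{j+1}\|^2\le\|z_i^j\|^2+2\int_{t_j}^{t_{j+1}}\langle x_i^j-\xi_i,w_i-u_i^j\rangle\,dt+O(h_j\delta).\tag{16}$$

For $i\notin I$, define instead $z_i^j=(x_i^j-\xi_i(t_j),\,c_i^j-b_i(t_j))$. Its increments are $O(h_j)$. Expanding the square and using (6) gives (16) again.

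Now set $Q_j=\sum_i\|z_i^j\|^2+\|\lambda^j-\mu(t_j)\|^2$. Summing (16), expanding the last term, and using (5), we obtain
$$Q_{j+1}\le Q_j+O(h_j\delta).$$
Since $Q_k=O(\delta^2)$, we have $Q_l=O(\delta)$. For $i\in I$, the component of $x_i^l-\xi_i(t_l)$ orthogonal to $V_i$ has norm at most $d_i(x_i^l)\le2\delta$. So $\eta^l$, with its gains in $I$ replaced by $\bar c$, is within $O(\sqrt\delta)$ of $\Phi_{t_l-t_k}\zeta$. By (13), this proves (15).

*Step 3: Conclusion.* By Lemma 3.1, choose $T\ge1$ such that $e(\Phi_t\zeta)\le\varepsilon/2$ for $t\ge T$ and $\zeta\in\mathcal K$. Choose $\delta_0$ so that Step 2 applies with error at most $\varepsilon/2$.

We prove i) by induction on $l$. If $t_l<T$, use (15) with $k=0$ and $\zeta=\eta^0$ to get $e(\eta^l)\le R+1$. Otherwise choose $k<l$ with $T\le t_l-t_k\le T+1$. Step 1 and (15) give $e(\eta^l)\le\varepsilon$.

For ii), part i) gives $e(\eta^j)\le R+1$ for all $j$. Given $\varepsilon'>0$, take the corresponding $T'$ and $\delta_0'$. For large $l$, we have $\Delta_j\le\delta_0'$ whenever $t_j\ge t_l-T'-B-2$. Steps 1 and 2 then give $e(\eta^l)\le\varepsilon'$. ■

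## Appendix B: Proof of Lemma 4.3

Write $h=h_{4k}$, so that $h\le h_j\le2h$ on $[k,4k]$. We first choose $\sigma\le1$ small in terms of $\kappa$, and then $h_*$ small in terms of both. Suppose that $\|x^j\|\le\sigma$ on $[k,4k]$.

In both examples, the selected subgradients have norm at most 4. At every kick in $[k,4k)$, therefore,
$$h_jc_j\le2\sigma+8h\le3\sigma.\tag{17}$$
The gain changes only at kicks, and by at most $2h\sigma$ each time. Hence
$$c_{4k}-c_k\le4\sigma/h.\tag{18}$$
We contradict (18) in each example.

### i) Example 4.1

The difficulty is to exclude a resonance in which almost all violations are much smaller than $h$. We use the lattice $\Gamma=\mathbb Zv_1+\mathbb Zv_2$. Its elements are $(a+b\sqrt2,\,a-b\sqrt2)$ with integers $a,b$. Thus
$$|AZ|\ge1\qquad\text{for all }(A,Z)\in\Gamma\setminus\{0\}.\tag{19}$$

*Frequency of kicks.* The objective step raises $y$ by at least $h$, and the penalty step lowers it by at most $3\sigma$. Any $M$ consecutive steps in $[k,4k)$ therefore contain at least $(Mh-2\sigma)/(3\sigma)$ kicks.

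*Location of kicks.* Since $v_1\perp v_2$, the objective step lowers only the active one of $\alpha,\beta$, by at most $4h_j$. Also $\sqrt2\alpha+\beta=-2\sqrt2\,y$. Let $m_j=\min\{\alpha(x^j),\beta(x^j)\}$.

Without a kick, the active value is nonnegative, so $m_{j+1}\ge\min\{m_j,-8h\}$. At a kick, $m_{j+1}\ge m_j+h_j(c_j-4)\ge m_j+h$. Now $m_k\ge-2$, and $[k,2k)$ contains more than $2/h$ kicks. Hence $m_j\ge-8h$ on $[2k,4k]$.

At a kick in this range, $\sqrt2\alpha+\beta<0$ gives $|\alpha|\le8h$ and $|\beta|\le8\sqrt2\,h$. Thus
$$\|x^j\|=\sqrt{\alpha^2/2+\beta^2/4}\le8h.\tag{20}$$

*Freezing the step and the gain.* Put
$$M=\lceil\sigma^{3/2}h^{-2}\rceil,\qquad J=\lfloor\sqrt\sigma/(7h)\rfloor,\qquad\tau=10^{-3}.$$
For small $h$, we have $M\le2\sigma^{3/2}h^{-2}\le k$ and $J\ge\sqrt\sigma/(8h)$. Every block of $M$ steps contains at least $2J$ kicks.

The range $[2k,4k)$ contains at least $k/M$ disjoint blocks, and the total variation of $h_j$ there is at most $h$. So on at least $k/(2M)$ blocks, $h_j$ varies by at most $2hM/k$.

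Fix such a block, with first kicks $j_1<\dots<j_{2J}$. Put $\hat h=h_{j_1}$, $\hat c=c_{j_1}$, and $w_s=x^{j_s}/\hat h$. By (20), $\|w_s\|\le8$ and $|c_{j_s}-\hat c|\le32Jh^2$. Also $|h_j/\hat h-1|\le2M/k$ throughout the block.

Sum (3) from $j_s$ to $j_{s+r}-1$. The vector $w_{s+r}-w_s+(r\hat c,0)$ then differs from an element of $\Gamma$ by at most
$$\frac{2M}k\Big(2M+2J\,\frac{3\sigma}h\Big)+64J^2h^2\le\frac{24\sigma^3}\kappa+2\sigma\le\tau.\tag{21}$$

*Excluding resonance.* Call $s$ *deep* if the first coordinate of $w_s$, which is positive, exceeds $\tau$. Suppose fewer than $J/2$ indices are deep. Then, for each $1\le r\le J$, one of the $J$ pairs $(s,s+r)$ with $1\le s\le J$ contains no deep index. By (21), there are $\gamma_r=(A_r,Z_r)\in\Gamma$ with
$$|A_r-r\hat c|\le2\tau,\qquad|Z_r|\le17.$$
For $r<J$, the product of the coordinates of $\gamma_{r+1}-\gamma_r-\gamma_1$ has modulus at most $6\tau\cdot51<1$. By (19), this vector is zero.

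Hence $\gamma_J=J\gamma_1$ and $|Z_1|\le17/J$. By (17) and $\hat c\ge100$, we also have $0<A_1\le4\sigma/h$. Now (19) gives
$$1\le|A_1Z_1|\le544\sqrt\sigma,$$
which is false for small $\sigma$.

Each selected block therefore has at least $J/2$ deep kicks, and each deep kick raises the gain by at least $\tau h^2$. Consequently,
$$c_{4k}-c_k\ge\frac k{2M}\cdot\frac J2\cdot\tau h^2\ge\frac{\tau\kappa}{64\sigma h}.$$
For small $\sigma$, this contradicts (18).

### ii) Example 4.2

The face normals are $\nu_\pm=(1,\pm2)/\sqrt5$, and $N_\Omega(0)=\{2y\ge|z|\}$. Outside $\Omega$, the first coordinate of $\nu_\Omega(x)$ is at least $1/\sqrt5$, and its second has the sign of $z$. Thus each kick lowers $y$ by at least $h$, and every other step raises $y$ by at least $h$.

Call $j\in(k,4k)$ an *exit* if $x^{j-1}\in\Omega$ and $x^j\notin\Omega$. Since $|y|\le1$, a stay inside or outside $\Omega$ lasts at most $2/h$ steps. As $k\ge\kappa h^{-3}$, the first and last exits are at least $2k$ apart for small $h$.

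Let $j$ be an exit, and put $s=h_{j-1}$. If $|z^{j-1}|\ge3s$, the preceding step would decrease $y+2|z|$. Therefore
$$|z^j|=3s-|z^{j-1}|,\qquad-2|z^j|<y^j\le s-2|z^{j-1}|.$$
These relations give $\|x^j\|\le7s\le14h$ and $2y^j<|z^j|$. So $x^j\notin N_\Omega(0)$, and $\nu_\Omega(x^j)$ is one of $\nu_\pm$. Since $\langle\nu_+,\nu_-\rangle=-3/5$, the kick crosses the opposite face:
$$d_{j+1}\ge\langle\nu_\mp,x^{j+1}\rangle\ge\tfrac35hc_j-22h\ge hc_j/3.\tag{22}$$

Let $j'$ be the next exit, and put $c'=c_{j'}$. Let $m$ be the first index after $j$ with $x^m\in\Omega$, so that $j+2\le m<j'$. For $j\le i<m$,
$$|z^{i+1}|\le\max\{|z^i|,\,h_i(c_i+3)\},$$
and hence $|z^i|\le3hc'$. Since $x^{m-1}\notin\Omega$, we obtain $y^{m-1}>-6hc'$ and $y^m\ge-8hc'$. Both $y^j$ and $y^{j'}$ are at most $2h$. Counting the steps down and back up gives
$$j'-j\le2(8c'+2)\le17c'.$$

By (22), $c'-c_j\ge h^2c_j/3$. Since $h\le1$, this implies
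$$c'-c_j\ge h^2c'/4\ge h^2(j'-j)/68.$$
Summing over consecutive exits yields $c_{4k}-c_k\ge kh^2/34\ge\kappa/(34h)$. This contradicts (18) when $\sigma<\kappa/136$. ■
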